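# First-Order Adversaries on Narrow Random Networks Do No Better than the Worst Local Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training relies on projected gradient ascent (PGA) to maximize the loss over a ball of perturbations. For very wide two-layer softplus networks at Xavier initialization and very small balls, Deng, He, Huang and Su showed that PGA reaches a local maximum and that this maximum is unique. We determine how far these conclusions extend when the width $m$ is well below the input dimension. The landscape stays benign up to an explicit radius $\rho_c\sqrt m$ and no further. Beyond it there are exponentially many local maxima, and we compute the exact growth rate of their typical number. In a range of larger radii, which are still a vanishing fraction $r$ of the input norm, PGA asymptotically does no better than the worst local maximum. It attains an explicit fraction of the optimal loss, which falls from $1$ to $1/2$ as the input scale grows. At large scales, every finite-precision first-order adversary that queries inside the ball needs $\exp(\Omega(r^{-2}))$ queries to beat $1/2$ by a constant. Yet an asymptotically optimal attack can be written in closed form from the weights.

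## 1 Introduction

Adversarial training [15] minimizes the worst loss over perturbations $\delta$ of each input $x$. The inner problem $\max_{\|\delta\|\le\varepsilon}L(\delta)$ is not concave, and in practice it is handed to PGA. Madry et al. [15] supported this choice with two empirical claims: the local maxima that PGA finds have similar losses, and no other first-order adversary finds much better ones.

Deng, He, Huang and Su [8] began the analysis of this inner problem for two-layer softplus networks at initialization. With input dimension $d$, width $m=\Omega(d^{5/2})$ and radius $\varepsilon=O((\log m)^{-2})$, they show that PGA approaches a local maximum in polynomial time. They also show that the maximum is unique once $\varepsilon$ is small enough. Their experiments suggest that the landscape degrades when the network becomes narrower, or when the inputs are scaled up with the ratio $r=\varepsilon/\|x\|$ held fixed. Their theory does not locate this degradation, which raises our first question.

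**Question 1.** *Without the width assumption, up to what radius is the landscape benign?*

Once there are many local maxima, reaching one of them is useful only if its loss is close to the best. This raises a second question.

**Question 2.** *How good is the point that PGA reaches, how does this depend on the input scale, and can another first-order adversary do better?*

### 1.1 Our contributions

We keep the network, initialization, loss and algorithm of [8], and study widths $1\ll m\ll d$. Write $\|x\|=s\sqrt d$ and $\varepsilon=\rho\sqrt m$, and let $\Phi$ be the standard normal distribution function.

**Theorem 1.1 (Informal).**

1. *There is an explicit threshold $\rho_c(s)$. Below it, the loss has one local maximum for each sign of the residual. Above it, there are $e^{(\Sigma+o(1))m}$ local maxima for an explicit $\Sigma>0$, and their losses differ by constant factors.*
2. *If $\rho\gg1+s$ and $r$ is small enough, PGA attains the fraction $\Phi(\log\rho/s)$ of the optimal loss, and no local maximum is asymptotically worse.*
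3. *At large input scales, the best fraction attainable from $Q$ local queries is $\Phi(r\sqrt{2\log Q})$.*

The second result shows that convergence to a local maximum does not make an attack nearly optimal, even at Xavier initialization and for relatively tiny perturbations. The third shows that at large scales other finite-precision first-order methods have the same limitation.

### 1.2 Related work

**Attacks on random networks.** Daniely and Schacham [6] proved that gradient flow flips the output of a random ReLU network with decreasing widths. Later work covers two-layer networks [4], deep networks [2], general activations [18] and convolutional networks [5]. These are positive results about changing the sign of the output, at radii where the network is close to linear. We compare an attack with the best possible one, at radii where linearization fails.

**Limits of gradient attacks.** Verifying a network is NP-hard in the worst case [14], and uninformative gradients are a known cause of failed attacks on defended models [1]. We are not aware of an earlier constant-factor lower bound for attacks on a two-layer network at its standard initialization. Our query bound uses the classical idea of directions hidden from a local oracle [19].

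**Random landscapes.** Trivialization thresholds are known for Gaussian fields on the sphere [3, 12]. The Kac–Rice method has been applied to empirical risks [16, 17] and to infinite-width networks [9]. Closest in mechanism is [13], where an on-site potential creates exponentially many critical points in expectation. Our count holds with high probability, for a non-Gaussian network of finite width. The picture of bistable units trapped on one branch comes from the theory of hysteresis [20], and we use the leave-one-out method in the manner of [10].

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mathbb B$ for the closed ball of radius $\varepsilon$ about the origin and $\mathcal P$ for the projection onto it. All limits are as $d\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may change from line to line.

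**Setup.** Let $\sigma(z)=\log(1+e^z)$ and
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m\alpha_j\sigma(w_j^Tx),\qquad L(\delta)=(y-f(x+\delta))^2,\qquad L^*=\max_{\mathbb B}L .$$
Local maxima are always relative to $\mathbb B$. PGA is the iteration $\delta_{t+1}=\mathcal P[\delta_t+\eta\nabla L(\delta_t)]$ with $\eta>0$. We work under the following settings.

1. The $w_j\sim\mathcal N(0,I/d)$ and the uniform signs $\alpha_j$ are independent. Neuron $j$ is *positive* if $\alpha_j=1$.
2. The input $x\neq0$ is deterministic and the label $y$ is bounded.
3. The input scale, normalized radius and perturbation ratio are
$$s=\frac{\|x\|}{\sqrt d},\qquad \rho=\frac{\varepsilon}{\sqrt m},\qquad r=\frac{\varepsilon}{\|x\|}=\frac\rho s\sqrt{\frac md}.$$
4. We have $m\to\infty$, and one of two regimes holds. In the *critical regime*, $s$ and $\rho$ are fixed and $m\log m=o(d)$. In the *large-radius regime*, $\rho/(1+s)\to\infty$ and $r\to0$.

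In both regimes $m/d\to0$, $r\to0$ and $1+s=o(\varepsilon)$.

**Remark 1.** In [8] the residual $f-y$ is assumed to keep one sign on the ball. At our radii it takes both signs, so a benign landscape has two local maxima.

**The one-neuron equation.** Our formulas involve the roots $v\in(0,\kappa)$ of
$$v=\kappa\,\sigma'(b+\alpha v),\qquad \kappa>0,\quad\alpha\in\{\pm1\},\quad b\in\mathbb R. \tag{1}$$
With $z=b+\alpha v$, this reads $b=B_{\kappa,\alpha}(z)$, where $B_{\kappa,\alpha}(z)=z-\kappa\alpha\sigma'(z)$. Since $0<\sigma''\le1/4$, the root is unique if $\alpha=-1$ or $\kappa\le4$.

For $\alpha=1$ and $\kappa>4$, define $z_\kappa>0$ by $\kappa\sigma''(z_\kappa)=1$, and put $I_\kappa=[B_{\kappa,1}(z_\kappa),B_{\kappa,1}(-z_\kappa)]$. The roots with $B'_{\kappa,1}>0$ form two branches. The *lower branch* has $z<-z_\kappa$ and exists for $b<\max I_\kappa$. The *upper branch* has $z>z_\kappa$ and exists for $b>\min I_\kappa$.

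Let $v^-_\kappa(\alpha,b)$ and $v^+_\kappa(\alpha,b)$ be the smallest and largest roots of (1). Let $V_\kappa(\alpha,b)$ be the set of these one or two numbers. With $\alpha$ a uniform sign and $b\sim\mathcal N(0,s^2)$ independent, define
$$R^\pm(\kappa)=\mathbb E(v_\kappa^\pm)^2,\qquad Z_{\kappa,\mu}(\alpha,b)=\sum_{v\in V_\kappa(\alpha,b)}e^{\mu v^2},\qquad \Psi(\kappa,\mu)=\mathbb E\log Z_{\kappa,\mu}-\mu\rho^2,$$
and
$$\rho_c(s)=\sqrt{R^-(4)},\qquad \Sigma(s,\rho)=\sup_{\kappa>0}\ \inf_{\mu\in\mathbb R}\Psi(\kappa,\mu).$$

## 3 Main Results

Our first theorem answers Question 1.

**Theorem 3.1 (Sharp radius and number of local maxima).** *Consider the critical regime.*

1. *If $\rho<\rho_c(s)$, then w.h.p. $L$ has exactly two local maxima, the maximizer and the minimizer of $f(x+\cdot)$ on $\mathbb B$. The function $f(x+\cdot)$ has no other critical point on the boundary sphere. PGA with $\eta\le1/(2\rho)$ converges to one of the two from every start with $L(\delta_0)>0$.*
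2. *If $\rho>\rho_c(s)$, the number $N$ of local maxima of $L$ satisfies*
$$\frac1m\log N\to\Sigma(s,\rho)>0\quad\text{in probability}.$$
*For some $c=c(s,\rho)>0$, w.h.p. at least $e^{cm}$ of them have $L\le(1-c)L^*$.*

**Remark 2.** At $\kappa=4$ the root of (1) is below $4$, and it exceeds $2$ when $\alpha=1$ and $b\ge0$. Hence $1<\rho_c(s)<4$ at every input scale. By dominated convergence, $\rho_c(s)\to\sqrt8$ as $s\to\infty$.

The next two theorems answer Question 2.

**Theorem 3.2 (PGA and the worst local maximum).** *Consider the large-radius regime, and let $\vartheta=\Phi(\log\rho/s)$. The following hold w.h.p.*

1. *We have $L^*=(1+o(1))\varepsilon^2/2$. The perturbation of norm $\varepsilon$ in the direction $\sum_{j:\alpha_j=1}w_j$ has loss $(1-o(1))L^*$.*
2. *Every local maximum has loss at least $(\vartheta-o(1))L^*$.*
3. *Run PGA with $\eta\le1/(2\rho)$ for $T\le\infty$ steps from each of $n$ independent uniform points of $\mathbb B$. If $r^2\min\{m,\sqrt{\eta T}\}\to0$ and $\log n=o(m/r^2)$, then every iterate of every run has loss at most $(\vartheta+o(1))L^*$.*

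*In particular, if $mr^2\to0$, all $n$ runs satisfy*
$$\lim_{t\to\infty}L(\delta_t)=(\vartheta+o(1))L^*.$$

To treat other algorithms, we give them more than gradients. An *adversary with $Q\ge1$ queries and cutoff $M\ge0$* is a randomized algorithm that knows everything except the weights. It chooses $Q$ points $\delta\in\mathbb B$ adaptively. At each one it is told $(\alpha_j,w_j)$ for every neuron with $w_j^T(x+\delta)\ge-M$. It then outputs a point $\hat\delta\in\mathbb B$.

Each reply determines $f$ and $\nabla f$ at the query to within $2\sqrt m\,e^{-M}$, w.h.p. The model covers every attack based on values and derivatives in which the contributions of neurons below the cutoff are flushed to zero, as happens under floating-point underflow.

**Theorem 3.3 (All first-order adversaries).** *Consider the large-radius regime. Every adversary with $Q$ queries and cutoff $M$ satisfies, w.h.p.,*
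$$L(\hat\delta)\le\Big[\Phi\Big(\frac Ms+r\sqrt{2\log Q}\Big)+o(1)\Big]L^*.$$
*Some such adversary attains this bound up to $o(1)L^*$.*

### 3.1 Our interpretation

Suppose that $s\gg M+\log\rho$ and $mr^2\to0$. Then PGA obtains half of the optimal loss, and no adversary with $\exp(o(r^{-2}))$ queries obtains asymptotically more. The claim of [15] that PGA is as strong as any first-order adversary is therefore true in this model. However, the loss it reports is too small by a factor of two.

The missing half comes from positive neurons that are switched off at $x$. The budget $\varepsilon$ is enough to switch all of them on, but the gradient carries almost no trace of them.

## 4 Proof Sketch

This section states the lemmas. Complete proofs are in Appendix A.

Let $W$ be the $m\times d$ matrix with rows $w_j^T$, and put
$$A=\operatorname{diag}(\alpha_j),\qquad b=Wx,\qquad K=WW^T,\qquad D=K-I,\qquad\gamma=5\sqrt{m/d}.$$
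For a perturbation $\delta$, write $z=b+W\delta$ and $p=\sigma'(z)$. We work with
$$G(\delta)=\sqrt m\,f(x+\delta)=\sum_j\alpha_j\sigma(z_j),\qquad \nabla G(\delta)=W^TAp.$$
Call $\delta$ *stationary* if $\|\delta\|=\varepsilon$ and $\delta=\kappa\nabla G(\delta)$ for some $\kappa>0$. Since $-f$ has the same law as $f$, every lemma below also holds for $-f$.

The rows of $W$ are nearly orthonormal. Consequently, the neurons interact mainly through the multiplier $\kappa$.

**Lemma 4.1 (Stationary points).** *W.h.p., every local maximum of $G$ is stationary, and every stationary point has the following properties, with $v=\kappa p$ and $\tilde b=b+DAv$.*

1. *Each $v_j$ solves (1) with parameters $(\kappa,\alpha_j,\tilde b_j)$. Also $\|v\|=(1+o(1))\varepsilon$, $\|\tilde b-b\|\le2\gamma\varepsilon$ and $\kappa\ge\rho/2$.*
2. *We have $f(x+\delta)>y$.*
3. *In the critical regime, $\kappa<\bar\kappa$ for any fixed $\bar\kappa$ with $R^-(\bar\kappa)>\rho^2$.*

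By part 2, the local maxima of $L$ are exactly those of $G$ together with those of $-G$. PGA likewise follows one of these two functions.

**Lemma 4.2 (Ascent).** *W.h.p., every run of PGA with $\eta\le1/(2\rho)$ and $f(x+\delta_0)>y$ has the form*
$$\delta_{t+1}=\mathcal P[\delta_t+h_t\nabla G(\delta_t)],\qquad h_t\ge0. \tag{2}$$
*The values $G(\delta_t)$ are nondecreasing, all limit points are stationary, and the first $T$ steps have total length at most $4\varepsilon\sqrt{\eta T}$.*

Below the threshold, Lemma 4.1 forces $\kappa<4$, and the Lagrangian is concave. Above it, each positive neuron with $b_j\in I_\kappa$ can take either branch, subject to the norm constraint. The number $\Sigma$ is the entropy of these choices. The next two lemmas show that the remaining interactions do not change this rate.

**Lemma 4.3 (Counting from above).** *In the critical regime with $\rho>\rho_c$, for each $\zeta>0$, w.h.p. $G$ has at most $e^{(\Sigma+\zeta)m}$ local maxima.*

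**Lemma 4.4 (Counting from below).** *In the same setting, $\Sigma>0$. For each $\zeta>0$ there is $c>0$ such that w.h.p. $G$ has at least $e^{(\Sigma-\zeta)m}$ strict local maxima with value at most $\max_{\mathbb B}G-cm$.*

At large radii, the value of an attack is governed by the number of positive neurons it activates.

**Lemma 4.5 (Values).** *In the large-radius regime, the following hold w.h.p., uniformly over sets $S$ of neurons and over $\delta\in\mathbb B$.*

1. *We have $m^{-1/2}\sum_{j\in S}\sigma(z_j)\le(\sqrt{|S|/m}+o(1))\varepsilon$.*
2. *If $S\ne\emptyset$ consists of positive neurons, then $\delta_S=\varepsilon W^T1_S/\|W^T1_S\|$ satisfies $f(x+\delta_S)=(\sqrt{|S|/m}+o(1))\varepsilon$.*
3. *Every stationary point satisfies $f(x+\delta)\ge(\sqrt{\vartheta/2}-o(1))\varepsilon$.*

Part 3 holds because positive neurons with $b_j$ above roughly $-\log\rho$ have no lower branch, so every stationary point activates them. The last lemma shows that PGA activates almost no others.

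**Lemma 4.6 (Trajectories).** *In the large-radius regime, fix sequences $\omega\to0$ and $\Lambda\in[0,\infty]$ with $r^2\min\{m,\Lambda\}\to0$. W.h.p., every sequence of the form (2) in $\mathbb B$ with $\|W\delta_0\|\le\omega s\sqrt m$ and total length at most $\Lambda\varepsilon$ satisfies*
$$\sup_tf(x+\delta_t)\le(\sqrt{\vartheta/2}+o(1))\varepsilon .$$

## 5 Implications and Extensions

### 5.1 Input scale and the quality of the attack

Deng et al. ask whether smaller inputs help when the ratio $r$ is held fixed. Theorem 3.2 quantifies the effect. Take $m=\lfloor d^{1/4}\rfloor$ and $r=d^{-1/4}$, and vary only $s$. Then $\rho\sim s\,d^{1/8}$ and $mr^2\to0$.

| Input scale $s$ | Limiting fraction of $L^*$ reached by PGA |
|---|---|
| $1\le s\ll\log d$ | $1$ |
| $s=c\log d$ | $\Phi(1/(8c))$ |
| $s\gg\log d$ | $1/2$ |

The fractions are unchanged by $\exp(o(d^{3/4}))$ random restarts. In the last row, no adversary with cutoff $O(\log d)$ and $\exp(o(\sqrt d))$ queries does asymptotically better.

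### 5.2 General losses, step sizes and ReLU

Lemma 4.6 allows arbitrary nonnegative steps, which may depend on the trajectory. It therefore covers normalized gradients, line search and any differentiable loss that increases with $f$. Since $T$ steps have length at most $2T\varepsilon$, it applies whenever $r^2\min\{m,T\}\to0$. For the cross-entropy loss $\log(1+e^f)$, it bounds the attained fraction by $\sqrt\vartheta+o(1)$.

The proof of Theorem 3.3 uses only that $0\le\sigma(z)-z_+\le\log2$. It therefore holds for ReLU networks, where cutoff $M=0$ supplies exact values and gradients.

## 6 Conclusions and Future Work

For narrow networks, the benign landscape of [8] extends to the radius $\rho_c\sqrt m$ and fails immediately beyond it. At larger radii and large input scales, first-order adversaries lose half of the optimal loss.

Our results concern the value of the inner problem at initialization. They do not contradict [8], whose width and radius assumptions exclude our regimes. The query bound needs the queries to be local, since a query at $-x$ would reveal the hidden neurons.

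Two questions remain open. Our bound for infinitely many exact PGA steps assumes $mr^2\to0$, which forces $m=o(\sqrt d)$; for other widths it covers $o(\eta^{-1}r^{-4})$ steps. It would be interesting to remove this restriction, and also to treat widths proportional to $d$.

## Appendix A: Omitted Proofs

We use two standard facts throughout.

**(F1)** With probability at least $1-2e^{-m/2}$, all singular values of $W$ lie within $2\sqrt{m/d}$ of $1$ [7]. The $b_j$ are i.i.d. $\mathcal N(0,s^2)$, and $\mathbb Ef(x)^2\le C(1+s)^2$. Hence w.h.p.
$$\|D\|\le\gamma,\qquad\|b\|\le2s\sqrt m,\qquad|f(x)-y|=o(\varepsilon).$$
Note that $\gamma\varepsilon=5rs\sqrt m=o(s\sqrt m)$.

**(F2)** W.h.p., for every $\tau$ and every $\tilde b$ with $\|\tilde b-b\|\le\tau s\sqrt m$, the empirical law of $(\alpha_j,\tilde b_j/s)$ is within Wasserstein-1 distance $\tau+o(1)$ of the law of a uniform sign and an independent standard Gaussian. This follows from the law of large numbers and the triangle inequality. For small $\tau$, the empirical average of any fixed bounded, almost everywhere continuous function is therefore close to its expectation. The same holds uniformly over indicators of half-lines within each sign class.

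### A.1 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Since $W$ has full row rank and $p$ has positive entries, $\nabla G$ never vanishes. A local maximum must therefore lie on the sphere with gradient along the outer normal, so it is stationary.

At a stationary point, $\delta=W^TAv$. Thus $z=b+KAv=\tilde b+Av$, which gives (1). Also $\varepsilon^2=v^TAKAv$ lies between $(1-\gamma)\|v\|^2$ and $(1+\gamma)\|v\|^2$. Finally $\kappa\ge\|v\|/\sqrt m$, because $p_j\le1$. This proves part 1.

Each term $\alpha_j[\sigma(\tilde b_j+\alpha_jv_j)-\sigma(\tilde b_j)]$ is nonnegative. By (F2), at least $m/5$ positive neurons have $\tilde b_j\ge0$. For these, $v_j\ge\kappa/2\ge\rho/4$, and the term is at least $\rho/8$. Hence
$$G(\delta)-G(0)\ge\rho m/40-\|\tilde b-b\|_1\ge(1/40-2\gamma)\rho m.$$
Dividing by $\sqrt m$ and using (F1) proves part 2.

The roots $v_\kappa^\pm$ are the first and last solutions of $v/\sigma'(b+\alpha v)=\kappa$. The left side is continuous and runs from $0$ to $\infty$, so both roots increase strictly with $\kappa$. If $\kappa\ge\bar\kappa$, then $v_j\ge v^-_{\bar\kappa}(\alpha_j,\tilde b_j)$ for all $j$. By (F2) this gives $\rho^2\ge R^-(\bar\kappa)-o(1)$, a contradiction. ∎

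**Proof of Lemma 4.2.** The update is (2) with $h_t=2\eta(f(x+\delta_t)-y)/\sqrt m$. By (F1), $|f-y|\le2\varepsilon$ on the ball, so $|h_t|\le4\eta\rho\le2$. Also $\|\nabla^2G\|\le(1+\gamma)/4\le1/2$.

Let $\Delta_t=\delta_{t+1}-\delta_t$. If $h_t>0$, the projection inequality gives $\nabla G(\delta_t)^T\Delta_t\ge\|\Delta_t\|^2/h_t$. Therefore
$$G(\delta_{t+1})-G(\delta_t)\ge\frac{\|\Delta_t\|^2}{2h_t}.$$
By induction, $h_t$ is positive and nondecreasing. Summing gives
$$\sum_t\|\Delta_t\|^2\le8\eta\rho\cdot2\varepsilon\sqrt m=16\eta\varepsilon^2.$$
The length bound follows by Cauchy–Schwarz. Since $\Delta_t\to0$ and $h_t\to h>0$, every limit point satisfies $\delta=\mathcal P[\delta+h\nabla G(\delta)]$. As $\nabla G\ne0$, it is stationary. ∎

### A.2 Proof of Lemma 4.3

**Step 1: second-order condition.** We claim that at a local maximum, at most one index satisfies $\kappa\alpha_j\sigma''(z_j)>1/(1-\gamma)$.

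Suppose that two do. Choose $u\ne0$ supported on them such that $e=W^TK^{-1}u$ is orthogonal to $\delta$. Since $We=u$,
$$\kappa\,e^T\nabla^2G\,e=\sum_j\kappa\alpha_j\sigma''(z_j)u_j^2>\frac{\|u\|^2}{1-\gamma}\ge\|e\|^2.$$
This contradicts the second-order necessary condition on the sphere.

**Step 2: a counting formula.** By rotation invariance, we may take $x$ uniform on the sphere of radius $s\sqrt d$ and independent of the weights. Condition on weights with $\|D\|\le\gamma$. Then $b=Wx$ has density
$$\psi(b)=\frac{\Gamma(d/2)}{\Gamma((d-m)/2)\,(\pi s^2d)^{m/2}\sqrt{\det K}}\Big(1-\frac{b^TK^{-1}b}{s^2d}\Big)_+^{(d-m-2)/2}.$$
The ratio of Gamma functions is at most $(d/2)^{m/2}$. Writing $\varphi$ for the $\mathcal N(0,s^2)$ density, we obtain
$$\psi(b)\le e^{o(m)}\prod_j\varphi(b_j)\qquad\text{for }\|b\|\le2s\sqrt m. \tag{3}$$

For $z\in\mathbb R^m$, set
$$q=A\sigma'(z),\qquad\kappa(z)=\frac{\varepsilon}{\sqrt{q^TKq}},\qquad\mathcal F(z)=z-\kappa(z)Kq.$$
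Stationary points correspond bijectively to solutions of $\mathcal F(z)=b$, through $\delta=\kappa(z)W^Tq$. For measurable $g\ge0$, the area formula [11] gives
$$\mathbb E_b\sum_{z:\mathcal F(z)=b}g(z)=\int g(z)\,\psi(\mathcal F(z))\,|\det\mathcal F'(z)|\,dz. \tag{4}$$

**Step 3: a weight for each solution.** Fix $\bar\kappa$ as in Lemma 4.1 and $\kappa_0\in[\rho/2,\bar\kappa]$. Choose $\mu$ with $\Psi(\kappa_0,\mu)\le\Sigma+\zeta$. We count local maxima with $|\kappa(z)-\kappa_0|\le\tau$ for a small constant $\tau$. Constants below may depend on $\kappa_0$ and $\mu$, but not on $\tau$.

Write $B_\alpha=B_{\kappa_0,\alpha}$ and $\hat b_j=B_{\alpha_j}(z_j)$. In this window, for large $d$,
$$\|\hat b-\mathcal F(z)\|\le2\tau\sqrt m,\qquad \frac1m\sum_j\kappa_0^2\sigma'(z_j)^2=\rho^2+O(\tau). \tag{5}$$
For real $t$, define
$$g_\alpha(t)=\chi_\alpha(t)\,\frac{\exp(\mu\kappa_0^2\sigma'(t)^2)}{Z_{\kappa_0,\mu}(\alpha,B_\alpha(t))},\qquad \chi_\alpha(t)=\begin{cases}1&\text{if }B_\alpha'(t)\ge-\tau,\\ \tau&\text{otherwise.}\end{cases}$$
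By Step 1, a local maximum in the window has $\chi_{\alpha_j}(z_j)=1$ for all but at most one $j$. The function $\log Z_{\kappa_0,\mu}$ is bounded and almost everywhere continuous. For small $\tau$, (5) and (F2) therefore show that w.h.p. every such local maximum satisfies
$$\prod_jg_{\alpha_j}(z_j)\ge\tau\,e^{-m(\Psi(\kappa_0,\mu)+\zeta)}\ge\tau\,e^{-m(\Sigma+2\zeta)}. \tag{6}$$

**Step 4: the total weight.** With $\Xi=\operatorname{diag}(\alpha_j\sigma''(z_j))$,
$$\mathcal F'(z)=I-\kappa\Xi-\kappa D\Xi+\kappa\frac{Kq\,q^TK}{q^TKq}\Xi.$$
The last term has rank one and bounded norm, so its column norms $c_j$ satisfy $\sum_jc_j\le C\sqrt m$. In the window, Hadamard's inequality gives
$$|\det\mathcal F'(z)|\le\prod_j\big(|B'_{\alpha_j}(z_j)|+\tau+c_j\big)\le e^{C\sqrt m/\tau}\prod_j\big(|B'_{\alpha_j}(z_j)|+\tau\big).$$
Apply (4) to the weight $\prod_jg_{\alpha_j}(z_j)$, restricted to the window and to $\|\mathcal F(z)\|\le2s\sqrt m$. By (3) and (5), the expected total weight is at most
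$$e^{C\tau m}\prod_j\int g_{\alpha_j}(t)\,\varphi(B_{\alpha_j}(t))\,\big(|B'_{\alpha_j}(t)|+\tau\big)\,dt.$$
For almost every $b$, the roots with $B_\alpha'>0$ are exactly the elements of $V_{\kappa_0}(\alpha,b)$. A change of variables gives
$$\int_{B_\alpha'>0}g_\alpha\,\varphi(B_\alpha)\,B_\alpha'\,dt=\int\varphi(b)\,db=1.$$
The rest of each integral is $O(\tau)$. Indeed, $\chi_\alpha|B_\alpha'|\le C\tau$ where $B_\alpha'\le0$, and $g_\alpha/\chi_\alpha$ is bounded. Also $\int\varphi(B_\alpha(t))\,dt\le C$, because $|B_\alpha(t)-t|\le\kappa_0$.

The expected total weight is thus at most $e^{C\tau m}\le e^{\zeta m}$ for small $\tau$. By Markov's inequality and (6), w.h.p. the window contains at most $e^{(\Sigma+4\zeta)m}$ local maxima. Finitely many windows cover $[\rho/2,\bar\kappa]$, and $\zeta$ is arbitrary. ∎

### A.3 Proof of Lemma 4.4

**Step 1: the variational formula.** The functions $R^\pm$ are strictly increasing and run from $0$ to $\infty$. They are continuous by dominated convergence, since $v^\pm_\kappa$ can jump only when $b$ is an endpoint of $I_\kappa$. They agree for $\kappa\le4$, and $R^-<R^+$ for $\kappa>4$. As $\rho>\rho_c$, the set
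$$U=\{\kappa:R^-(\kappa)<\rho^2<R^+(\kappa)\}$$
is a nonempty open interval in $(4,\infty)$.

For $\kappa\notin U$, sending $\mu$ to $+\infty$ or $-\infty$ shows that $\inf_\mu\Psi\le0$. For $\kappa\in U$, the function $\Psi(\kappa,\cdot)$ is strictly convex with limiting slopes $R^\pm(\kappa)-\rho^2$, so it has a minimizer $\mu^*$.

Choose $v\in V_\kappa(\alpha,b)$ with probability proportional to $e^{\mu^*v^2}$. Then $\mathbb Ev^2=\rho^2$, and $\Psi(\kappa,\mu^*)$ is the conditional entropy of this choice given $(\alpha,b)$. This entropy is positive. Hence $\Sigma>0$, and its supremum may be taken over $U$.

**Step 2: a random branch pattern.** Fix $\kappa_0\in U$ with $\Psi(\kappa_0,\mu^*)>\Sigma-\zeta/2$. Fix a compact interval $J$ in the interior of $I_{\kappa_0}$. Assign each positive neuron a branch, using independent coins:

- If $b_j$ is to the left of $J$, take the lower branch.
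- If $b_j$ is to the right of $J$, take the upper branch.
- If $b_j\in J$, take each branch with probability proportional to $e^{\mu v^2}$, where $v$ is its root at $\kappa_0$.

Negative neurons take their only root. For $J$ close to $I_{\kappa_0}$, continuity and strict convexity let us choose $\mu$ close to $\mu^*$ so that the chosen root still has $\mathbb Ev^2=\rho^2$. The conditional entropy $H$ of one neuron's choice then still exceeds $\Sigma-\zeta/2$.

Let $\phi_j(\kappa,\xi)$ be the root of (1) on the chosen branch, with parameters $(\kappa,\alpha_j,b_j+\xi)$. Every choice is a fixed distance from the end of its branch. Hence there are constants $\tau>0$ and $c_0\in(0,1)$ such that, for $|\kappa-\kappa_0|\le\tau$ and $|\xi|\le\tau$, this root exists and satisfies
$$1-\kappa\alpha_j\sigma''(z)\ge c_0. \tag{7}$$
Implicit differentiation shows that $\phi_j$ is $C$-Lipschitz and strictly increasing in $\kappa$. Extend it to all $\xi$ by clipping $\xi$ to $[-\tau,\tau]$.

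**Step 3: solving the coupled equations.** Since $C\gamma\le1/2$ for large $d$, the system
$$v_j=\phi_j\big(\kappa,(DAv)_j\big),\qquad j=1,\dots,m,$$
is a contraction. Its solution $v(\kappa)$ has bounded entries and is $C\sqrt m$-Lipschitz in $\kappa$. We claim that w.h.p.
$$\sup_{|\kappa-\kappa_0|\le\tau}\|DAv(\kappa)\|_\infty\le C\sqrt{m\log m/d}=o(1). \tag{8}$$

Let $v^{(j)}$ solve the system with equation $j$ replaced by $v_j=0$. Set $v^{(j)}=0$ if the submatrix of $D$ without row and column $j$ has norm above $\gamma$. Then $v^{(j)}$ depends only on the other neurons and their coins.

On the event (F1), contraction gives $\|v-v^{(j)}\|\le2|v_j|\le C$. Therefore
$$(DAv)_j=w_j^T\sum_{i\ne j}\alpha_iv_i^{(j)}w_i+O(\gamma).$$
Given the other neurons and their coins, the first term is a centered Gaussian with variance at most $Cm/d$. Take a union bound over $j$ and over a grid of values of $\kappa$ with mesh $m^{-1/2}$. Between grid points, $DAv(\kappa)$ changes by $O(\gamma)$. This proves (8).

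By (8), the clipping is inactive. Thus $\delta(\kappa)=W^TAv(\kappa)$ satisfies $\delta(\kappa)=\kappa\nabla G(\delta(\kappa))$. By (8) and the law of large numbers,
$$\|\delta(\kappa)\|^2/m\to\mathbb E\,\phi_1(\kappa,0)^2$$
for each fixed $\kappa$. The limit is strictly increasing and equals $\rho^2$ at $\kappa_0$. By the intermediate value theorem, w.h.p. some $\kappa$ in the window has $\|\delta(\kappa)\|=\varepsilon$.

At this point, (7) gives $\kappa\nabla^2G\preceq(1-c_0)W^TW\prec I$. So the point is a strict local maximum of $G-\|\cdot\|^2/(2\kappa)$ on $\mathbb R^d$. Since it has the largest norm allowed in $\mathbb B$, it is a strict local maximum of $G$ on $\mathbb B$.

**Step 4: this maximum is suboptimal.** Fix two subintervals $J_1<J_2$ of $J$, of positive length and at positive distance. W.h.p. there are $cm$ disjoint pairs $(i,j)$ of positive neurons with $b_i\in J_1$ on the upper branch and $b_j\in J_2$ on the lower branch.

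Let $u=W\delta$. Since $z_i>0>z_j$, we have $u_i-u_j\ge b_j-b_i\ge c$. Exchanging $u_i$ and $u_j$ increases $\sum_k\alpha_k\sigma(b_k+u_k)$ by
$$\int_{b_i}^{b_j}\int_{u_j}^{u_i}\sigma''(t+t')\,dt'\,dt.$$
This is bounded below by a positive constant, since all four limits are bounded by (8).

Let $u'$ be the result of all the exchanges. As $\|u'\|=\|u\|$, the point $W^TK^{-1}u'$ has norm at most $(1+2\gamma)\varepsilon$. Projecting it onto $\mathbb B$ changes $G$ by $O(\gamma m)$. Thus $\max_{\mathbb B}G\ge G(\delta)+cm$.

**Step 5: counting patterns.** By the law of large numbers, w.h.p. the sampled pattern has conditional probability at most $e^{-m(H-\zeta/4)}$ given the network. Hence, for all but a vanishing fraction of networks, the patterns that have this property and succeed in Steps 3 and 4 carry conditional probability at least $1/2$. There are at least $\frac12e^{m(H-\zeta/4)}\ge e^{(\Sigma-\zeta)m}$ such patterns. They give distinct maxima, because the sign of $z_j$ identifies the branch of a positive neuron. ∎

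### A.4 Proof of Theorem 3.1

Suppose $\rho<\rho_c$. By continuity, some $\bar\kappa<4$ has $R^-(\bar\kappa)>\rho^2$. By Lemma 4.1, every stationary point $\delta$ has $\kappa<\bar\kappa$.

Since $\|\nabla^2G\|\le(1+\gamma)/4<1/\kappa$, the function $G-\|\cdot\|^2/(2\kappa)$ is strictly concave, and $\delta$ is its maximizer. For any other $\delta'\in\mathbb B$,
$$G(\delta')<G(\delta)+\frac{\|\delta'\|^2-\varepsilon^2}{2\kappa}\le G(\delta).$$
Thus $G$ has exactly one stationary point, and so does $-G$. Every critical point on the sphere is stationary for one of the two, because $\nabla G\neq0$. Lemma 4.1(2) identifies the local maxima of $L$, and Lemma 4.2 gives convergence.

For $\rho>\rho_c$, apply Lemmas 4.3 and 4.4 to $G$ and $-G$ to obtain the count. The maxima in Lemma 4.4 have $0<f-y\le\max_{\mathbb B}(f-y)-c\varepsilon$. Since $\max_{\mathbb B}(f-y)\le2\varepsilon$, their loss is at most $(1-c')L^*$ for some $c'>0$. ∎

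### A.5 Proofs of Lemmas 4.5 and 4.6

In the large-radius regime, $m+\|b\|_1=O(m(1+s))=o(\varepsilon\sqrt m)$. Also, because $\log\rho\to\infty$,
$$\Phi\Big(\frac{\log\rho+O(1)}{s}+o(1)\Big)=\vartheta+o(1). \tag{9}$$

**Proof of Lemma 4.5.** With $u=W\delta$, we have $|\sigma(b_j+u_j)-(u_j)_+|\le\log2+|b_j|$. Part 1 follows from Cauchy–Schwarz and $\|u\|\le(1+\gamma)\varepsilon$. Part 2 follows because $W\delta_S$ is within $O(\gamma\varepsilon)$ of $\varepsilon1_S/\sqrt{|S|}$.

For part 3, consider a stationary point and a positive neuron with $\tilde b_j\ge\log(4/\rho)$. If $z_j<0$, then
$$v_j=\kappa\sigma'(z_j)\ge\frac\rho4e^{\tilde b_j+v_j}\ge e^{v_j},$$
which is impossible. So $z_j\ge0$ and $v_j\ge\rho/4$. It follows that $z_j\ge\rho/4+\log(4/\rho)\to\infty$, and $p_j=1-o(1)$.

By (F2) and (9), there are at least $(\vartheta/2-o(1))m$ such neurons. Hence $\|p\|^2\ge(\vartheta/2-o(1))m$.

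The quantity $\sigma(z)-z\sigma'(z)$ is the binary entropy of $\sigma'(z)$, so it lies in $[0,\log2]$. Therefore
$$G(\delta)=p^TAz+O(m)=\nabla G(\delta)^T\delta+o(\varepsilon\sqrt m).$$
At a stationary point, $\nabla G^T\delta=\varepsilon\|\nabla G\|\ge\varepsilon\sqrt{1-\gamma}\,\|p\|$. This proves part 3. ∎

**Proof of Lemma 4.6.** The projection in (2) multiplies its argument by some $\lambda_t\in(0,1]$. Start from $c_0=1$, $v_0=0$ and $\kappa_0=0$, and define
$$c_{t+1}=\lambda_tc_t,\qquad v_{t+1}=\lambda_t(v_t+h_tp_t),\qquad\kappa_{t+1}=\lambda_t(\kappa_t+h_t).$$
By induction,
$$\delta_t=c_t\delta_0+W^TAv_t,\qquad z_t=b+Av_t+\xi_t,\qquad\text{where }\xi_t=c_tW\delta_0+DAv_t.$$
Moreover, for $t\geq1$,
$$v_t\text{ is }\kappa_t\text{ times a convex combination of }p_0,\dots,p_{t-1}. \tag{10}$$
Projecting $\delta_t$ onto the row space of $W$ gives
$$\|v_t\|\le(1-\gamma)^{-1/2}(\varepsilon+2\|W\delta_0\|)=(1+o(1))\varepsilon.$$

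*Most neurons feel little interaction at all times.* Each entry of $DAv_t$ is at most $2\gamma\varepsilon$ in absolute value. Hence
$$\sum_j\sup_t(DAv_t)_j^2\le4m\gamma^2\varepsilon^2.$$
Since $c_t$ is nonincreasing, we also have $\sum_t\|v_{t+1}-v_t\|\le2(\Lambda+1)\varepsilon$. Telescoping each square and applying Cauchy–Schwarz gives a second bound:
$$\sum_j\sup_t(DAv_t)_j^2\le\gamma^2\sum_t\|v_{t+1}-v_t\|\,\|v_{t+1}+v_t\|\le8(\Lambda+1)\gamma^2\varepsilon^2.$$
Put $\xi_j^*=\sup_t|\xi_{t,j}|$. As $\gamma^2\varepsilon^2=25r^2s^2m$,
$$\|\xi^*\|^2\le C\big(\omega^2+r^2\min\{m,\Lambda+1\}\big)s^2m=o(s^2m).$$
So for some deterministic $\zeta\to0$, all but $\zeta m$ neurons have $\xi_j^*\le\zeta s$. Call these neurons *regular*.

*The multiplier stays bounded.* At least $m/5$ regular positive neurons have $b_j\ge\zeta s$. They satisfy $z_{t,j}\ge0$, and hence $p_{t,j}\ge1/2$, at all times. By (10), $v_{t,j}\ge\kappa_t/2$ for each of them. Thus $\kappa_t^2m/20\le\|v_t\|^2$, which gives $\kappa_t\le5\rho$ for all $t$.

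*Inactive neurons stay inactive.* Consider a regular positive neuron with
$$b_j\le-\log(5\rho)-1-\zeta s.$$
If $v_{k,j}\le1$ for all $k<t$, then $p_{k,j}\le e^{z_{k,j}}\le1/(5\rho)$ for all $k<t$. By (10), $v_{t,j}\le1$. By induction this holds at all times, and the neuron contributes at most $\log2$ to $G$.

By (F2) and (9), at most $(\vartheta/2+o(1))m$ positive neurons remain. Negative neurons only lower $f$, so Lemma 4.5(1) finishes the proof. ∎

### A.6 Proof of Theorem 3.2

Each sign class has $(1/2+o(1))m$ neurons. Parts 1 and 2 therefore follow from Lemma 4.5, applied to $f$ and $-f$.

For part 3, let $\Pi$ be the projection onto the row space of $W$. On the unit sphere, the function $e\mapsto\|\Pi e\|$ is 1-Lipschitz with mean at most $\sqrt{m/d}$. By concentration on the sphere, it exceeds its mean by $t$ with probability at most $2e^{-cdt^2}$. Hence w.h.p. all $n$ starts satisfy
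$$\|W\delta_0\|\le C\varepsilon\sqrt{(m+\log n)/d}=Crs\sqrt{m+\log n}=o(s\sqrt m).$$
Almost surely no start has $f(x+\delta_0)=y$, because $\nabla G$ never vanishes.

For a run with $f(x+\delta_0)>y$, apply Lemma 4.2 and then Lemma 4.6 with $\Lambda=4\sqrt{\eta T}$. This gives
$$0<f(x+\delta_t)-y\le(\sqrt{\vartheta/2}+o(1))\varepsilon$$
for every iterate. The other runs are handled with $-f$ and $-y$. This proves part 3.

If $mr^2\to0$, we may take $T=\infty$. The loss is nondecreasing and all limit points are stationary, so Lemma 4.5(3) gives the matching lower bound on its limit. ∎

### A.7 Proof of Theorem 3.3

**The bound.** Treat the output as query number $Q+1$. Call a neuron *exposed* if $w_j^T(x+\delta)\ge-M$ at some query. Put
$$t=\sqrt{2\log((Q+1)/r)},\qquad\tau=\frac{M/s+rt}{1-r}.$$
Since $r\to0$, we have $\Phi(\tau)=\Phi(M/s+r\sqrt{2\log Q})+o(1)$.

Fix $j$, and run the adversary with the same internal randomness while never reporting neuron $j$. The resulting queries are independent of $w_j$. If none of them exposes $j$, then by induction they coincide with the true queries.

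Condition on these modified queries and on $b_j<-\tau s$. At each of them, $w_j^T(x+\delta)$ is Gaussian with mean
$$b_j\Big(1+\frac{x^T\delta}{\|x\|^2}\Big)\le(1-r)b_j<-M-rst$$
and standard deviation at most $\varepsilon/\sqrt d=rs$. So neuron $j$ is exposed with probability at most $(Q+1)e^{-t^2/2}=r$.

By Markov's inequality, w.h.p. at most $\sqrt r\,m$ neurons with $b_j<-\tau s$ are exposed. Each sign class therefore contains at most $(\Phi(\tau)/2+o(1))m$ exposed neurons. At the output, an unexposed neuron has $\sigma(z_j)\le\log2$. Lemma 4.5(1), applied to each sign class, gives
$$|f(x+\hat\delta)|\le(\sqrt{\Phi(\tau)/2}+o(1))\varepsilon.$$
Together with $L^*=(1+o(1))\varepsilon^2/2$, this proves the bound.

**A matching adversary.** Fix $\zeta\in(0,1)$ and let $Q'=\min\{Q,\lceil e^{1/(\zeta r)^2}\rceil\}$. Query $Q'$ independent points with law $\mathcal N(0,(1-\zeta)^2\varepsilon^2I/d)$, skipping any outside $\mathbb B$. Since $r^2d=m\rho^2/s^2\to\infty$, we have $\log Q'=o(d)$. So w.h.p. no point is skipped.

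The maximum of $Q'$ standard Gaussians is $\sqrt{2\log Q'}$ plus a term bounded in probability, and $\|w_j\|\to1$ in probability. Hence, for each $j$,
$$\frac1s\max_k w_j^T\delta_k-(1-\zeta)r\sqrt{2\log Q'}\to0\quad\text{in probability}.$$
By Markov's inequality, w.h.p. the queries expose all but $o(m)$ of the neurons with
$$\frac{b_j}s\ge-\frac Ms-(1-\zeta)r\sqrt{2\log Q'}+\zeta .$$
Output $\delta_S$, where $S$ is the set of exposed positive neurons. By Lemma 4.5(2), its loss is at least
$$\Big[\Phi\Big(\frac Ms+(1-\zeta)r\sqrt{2\log Q'}-\zeta\Big)-o(1)\Big]L^*.$$
Letting $\zeta\to0$ slowly completes the proof. ∎
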